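# A neuron-by-neuron internal model principle for FitzHugh-Nagumo networks with typical exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An internal model principle is proved for FitzHugh-Nagumo networks with affine, instantaneous voltage couplings. Suppose that one such network, the exosystem, emits a signal, and that a second one, of any size and with arbitrary parameters, reproduces it exactly through an affine readout. It is shown that every exosystem neuron upstream of the signal then has a counterpart in the second network, with the same recovery rates and, up to sign, the same voltage and net incoming weights. A single trajectory suffices, provided that no exosystem voltage is constant or equal to another up to sign, and that the exosystem's tonic current avoids a countable set. For arbitrary parameters, the conclusion holds for almost every initial state of the exosystem. The proof rests on an algebraic independence theorem valid for all networks of this class. As a consequence, a given network controller exactly rejects only finitely many exosystems meeting the single-trajectory hypotheses, and no sinusoid. For periodic rhythms meeting those hypotheses, no delay-free network compensates an input delay both exactly and reliably, apart from finitely many delays per period. Conversely, for chain-structured exosystems, including half-center oscillators, a copy with suitable linear error feedback achieves global exponential regulation.

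## 1 Introduction

The internal model principle, which requires a regulator to contain a generator of the signals it rejects, is shared by control theory and neuroscience (Francis and Wonham 1975; Bin et al. 2022). In its nonlinear versions (Byrnes and Isidori 2003; Sontag 2003), "contain" has a functional meaning: some subsystem, in suitable coordinates, can produce the signals. These results do not say which neurons and connections a regulating circuit must have.

Cecconi et al. (2025) and Bin et al. (2025) make this issue concrete for FitzHugh-Nagumo (FHN) models. Their excitatory-inhibitory (EI) network shields a neuron from a half-center oscillator by including a literal copy of that oscillator. In simulations, the network reaches homeostasis, and cascades of it propagate the rhythm with zero lag. The construction raises three questions.

*(i)* Is the copy necessary? Cecconi et al. (2025) ask this and exclude a one-neuron substitute, but a large population of different neurons might still synthesize the waveform.

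*(ii)* Could a better network avoid the calibration requirement discussed by Sepulchre et al. (2025)?

*(iii)* Can zero lag survive conduction delays? This is the exact-tracking case of a question left open by Bin et al. (2025).

This paper answers the three questions for exact regulation by affinely coupled FHN networks, with delays placed on the input link. The main theorem shows that a network reproducing the exosystem's output contains the exosystem neuron by neuron. It needs only one exosystem trajectory with no constant voltage and no two voltages equal up to sign, and it excludes only countably many values of the exosystem's tonic current. Nothing is assumed about the size, wiring, parameters or stability of the reproducing network. This matters because a regulator is tuned to its task and cannot be taken to be generic. Under the same hypotheses, the answer to *(ii)* is negative. So is the answer to *(iii)*, for periodic rhythms and all but finitely many delays per period.

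The closest results on neural networks are of the type "function determines form" (Albertini and Sontag 1993; Fefferman 1994). They compare two networks that both satisfy genericity conditions and agree on all inputs. Bin et al. (2023) show that finite-dimensional regulators cannot in general be robust to arbitrary $C^0$ perturbations. In the present setting, one uncertain scalar parameter is enough.

The proofs belong to differential algebra. Freitag et al. (2022) classify the algebraic relations among solutions of uncoupled Poizat equations, Jaoui (2023) treats polynomial vector fields with generic coefficients, and Demina (2018) studies invariant algebraic curves of a single FHN model. Series expansions are used by Demina and by Freitag et al., who also use volume forms, and Lemma 2 below is in the spirit of Rosenlicht (1974). The new step is to take the recovery variables as coordinates and expand an entire coupled network at infinity.

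Section 2 states the algebraic independence results, and Section 3 derives the internal model principle. Section 4 applies it to regulation and propagation and gives a converse. Section 5 discusses the limitations. The proofs are in the appendices.

For a set of indices $B$, we write $w_B=(w_i)_{i\in B}$. The field generated by a field $\Bbbk$ and functions $f_1,\dots,f_r$ is $\Bbbk(f_1,\dots,f_r)$. The functions are *algebraically independent* over $\Bbbk$ if no nonzero polynomial over $\Bbbk$ vanishes identically on them.

## 2 Algebraic Independence in FitzHugh-Nagumo Networks

### 2.1 Free and Slaved Neurons

An *FHN network* is a system

$$
\dot v_i=-\tfrac13v_i^3-w_i+\sum_{j=1}^N A_{ij}v_j,\qquad
\dot w_i=\varepsilon_iv_i-\beta_iw_i+\alpha_i,\qquad i=1,\dots,N, \tag{1}
$$

with real parameters and $\varepsilon_i,\beta_i>0$. The networks of Bin et al. (2025) have this form. The matrix $A$ is the identity plus their coupling matrix, and $\beta_i=\varepsilon_ib_i$. A constant current $c_i$ is absorbed by shifting $w_i$, which gives $\alpha_i=\varepsilon_ia_i-\beta_ic_i$.

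Solutions are analytic in time. The function $\sum_i(v_i^2+w_i^2/\varepsilon_i)$ decreases outside a ball, so all real solutions eventually enter a fixed compact set. The results of this section also hold for local complex solutions.

Fix a solution and an algebraically closed field $\Bbbk\subseteq\mathbb C$ containing the parameters. Neuron $j$ is *slaved* if $v_j$ is algebraic over $\Bbbk(w_1,\dots,w_N)$, and *free* otherwise. Let $S$ be the set of slaved neurons, and let $F_S=\Bbbk(v_S,w_S)$.

The relation $v_j=\pm v_i$ partitions the free neurons into *clusters*. Choose a set $J$ of representatives. For $i\in J$, let $C_i$ be its cluster, and define signs by $v_j=s_jv_i$ for $j\in C_i$. The *net weight* from $C_i$ to a neuron $j$ is

$$
\tilde A_{ji}=\sum_{m\in C_i}A_{jm}s_m .
$$

### 2.2 Relations Among Neurons

The first result holds for all parameter values.

**Theorem 1.** *For every solution of (1), the following hold.*

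*(a) The functions $(v_J,w_J)$ are algebraically independent over $F_S$.*

*(b) $\tilde A_{jl}=0$ for $j\in S$ and $l\in J$, so the slaved neurons form an autonomous FHN network. Their voltages are algebraic over $\Bbbk(w_S)$.*

*(c) If $j\in C_i$, then $\varepsilon_j=\varepsilon_i$, $\beta_j=\beta_i$, and $\tilde A_{jl}=s_j\tilde A_{il}$ for all $l\in J$. Moreover, $g_j:=w_j-s_jw_i$ satisfies*

$$
g_j=\sum_{m\in S}(A_{jm}-s_jA_{im})v_m,\qquad \dot g_j=-\beta_jg_j+\alpha_j-s_j\alpha_i. \tag{2}
$$

*(d) Suppose that a set $U$ of neurons receives no connection from outside $U$, and that $(v_U,w_U)$ are algebraically independent over $\Bbbk$. Then all neurons of $U$ are free.*

Theorem 1 is proved in Appendix B, using the tools of Appendix A. It says that synchrony and antisynchrony are the only polynomial relations among free voltages. The weight condition in (c) is the signed balance condition of coupled-cell theory (Stewart et al. 2003; Aguiar and Dias 2021). There it characterizes invariant subspaces, whereas here it follows from one trajectory.

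Nonconstant slaved neurons do occur for special parameters. An isolated neuron with $\alpha=0$ and $\varepsilon=\frac23\beta(A+\beta/3)$ has the solution $v=e^{-\beta t/3}$, $w=-v^3/3+(A+\beta/3)v$.

To exclude such cases, call a network *typical* if its biases can be written as

$$
\alpha_i=\alpha_i^0+\sigma_i\theta,\qquad \sigma_i\ne0,
$$

with $\theta$ transcendental over the field generated by all the $A_{ij},\varepsilon_i,\beta_i,\alpha_i^0,\sigma_i$. A tonic current $\theta$ applied to all neurons corresponds to $\sigma_i=-\beta_i$. Hence, whatever its other parameters, a network is typical for all but countably many tonic currents.

Call a solution *nondegenerate* if no voltage is constant and no two voltages are equal up to sign.

**Theorem 2.** *In a typical network, every neuron that is slaved over $\Bbbk=\mathbb C$ is constant. In particular, the $2N$ components of every nondegenerate solution are algebraically independent over $\mathbb C$.*

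Theorem 2 is proved in Appendix C. The next result, proved in Appendix D, again holds for all parameters.

**Proposition 1.** *Fix an FHN network and a real linear form $g=\sum_jh_jv_j$. Along no solution is $g$ a nonconstant trigonometric polynomial. Only finitely many numbers occur as the value of $g$ along solutions on which it is constant.*

## 3 The Internal Model Principle

Let the *exosystem* $\mathrm U$ be an FHN network with $n$ neurons, voltages $u_1,\dots,u_n$, parameters $A^{\rm U},\varepsilon^{\rm U},\beta^{\rm U},\alpha^{\rm U}$, and output $u=u_1$. Throughout, every neuron of $\mathrm U$ is assumed to have a directed path to neuron 1, since the others can be deleted.

Let $\mathrm I$ be any network (1), with an input $\gamma_ju$ added to its $j$th voltage equation and with readout

$$
\eta=h_0+\sum_{j=1}^Nh_jv_j .
$$

The case $\gamma=0$ describes an autonomous internal model, and the general case describes a relay.

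**Theorem 3.** *Suppose that $\eta=u$ on an open time interval, along a solution for which one of the following holds:*

- *(H1) $\mathrm U$ is typical and its solution is nondegenerate;*
- *(H2) the $2n$ coordinates of the initial state of $\mathrm U$ are algebraically independent over the field generated by the coefficients of $\mathrm U$, $\mathrm I$ and $\eta$.*

*Then $\mathrm I$ contains disjoint nonempty sets of neurons $M_1,\dots,M_n$, with signs $s_j=\pm1$, such that $\sum_{j\in M_1}h_js_j=1$ and, for all $j\in M_i$ and $l=1,\dots,n$,*

$$
v_j=s_ju_i,\qquad \varepsilon_j=\varepsilon_i^{\rm U},\qquad \beta_j=\beta_i^{\rm U},\qquad
\gamma_j\delta_{l1}+\sum_{m\in M_l}A_{jm}s_m=s_jA^{\rm U}_{il}. \tag{3}
$$

*If the solution is bounded on $\mathbb R$, then the total input $g_j$ that $j\in M_i$ receives from the neurons of $\mathrm I$ outside $M_1\cup\dots\cup M_n$ is constant, and*

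$$
\alpha_j-\beta_jg_j=s_j\alpha_i^{\rm U}. \tag{4}
$$

Theorem 3 is proved in Appendix E. A network may therefore duplicate exosystem neurons, reverse their signs, and split weights among the duplicates. Its remaining neurons can only supply the copy with constant currents.

Hypothesis (H1) applies to a single limit cycle. Hypothesis (H2) holds for almost every initial state, whatever the parameters. It thus covers the internal model property as formulated by Bin et al. (2025), in which the outputs from all initial states of $\mathrm U$ must be reproducible.

The recovery variables are essential. Without them, the system

$$
\dot x_1=-x_1^3/3-x_2,\qquad \dot x_2=-x_2^3/3-x_1
$$

leaves the hyperbola $x_1x_2=-3$ invariant. On it, $u=x_1+x_2$ satisfies $\dot u=-u^3/3-4u$. These two units reproduce every trajectory of a third, although neither is a copy of it.

## 4 Implications for Regulation

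### 4.1 Necessity of the EI Architecture

The neuron to be protected is

$$
\dot y=-\tfrac13y^3-w_0+A_{00}y+k_{\rm E}(\kappa u-\eta),\qquad
\dot w_0=\varepsilon_0y-\beta_0w_0+\alpha_0, \tag{5}
$$

with $\varepsilon_0,\beta_0>0$ and $k_{\rm E}\kappa\ne0$. Let $V$ be an equilibrium voltage of (5) when $\eta=\kappa u$. A *controller* is an FHN network with inputs $\ell_j(y-V)$ and output

$$
\eta=h_0+\sum_jh_jv_j+\ell_0(y-V).
$$

In the EI network, $\kappa=1$, the controller is a copy of $\mathrm U$, and $\ell_1$ is the only nonzero feedback gain.

A *homeostatic regime* is a closed-loop solution, bounded on $\mathbb R$, with $y\equiv V$. The controller *rejects* $(\mathrm U,\kappa)$ if there is a homeostatic regime whose $\mathrm U$-component is nondegenerate. This is a weak requirement. If $\mathrm U$ runs on a nondegenerate periodic orbit and $y(t)\to V$ from just one initial condition, then the $\omega$-limit set of that solution contains such a regime.

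**Corollary 1.** *Fix a controller with $N$ neurons.*

*(a) If it rejects $(\mathrm U,\kappa)$ and $\mathrm U$ is typical, then it contains sets $M_i$ satisfying (3) and (4) with $\gamma=0$, and $\sum_{j\in M_1}h_js_j=\kappa$. In particular, $N\ge n$. If $N=n$, the controller with $y=V$ equals $\mathrm U$ up to relabeling and sign changes.*

*(b) It rejects only finitely many pairs $(\mathrm U,\kappa)$ with $\mathrm U$ typical.*

*(c) If $u$ is instead a nonconstant trigonometric polynomial, there is no homeostatic regime.*

Corollary 1 is proved in Appendix E. By (b), no controller rejects a whole interval of tonic currents, or, for a typical exosystem, a whole interval of gains $\kappa$. In linear regulation, by contrast, the disturbance gain need not be known.

The half-center oscillator of Bin et al. (2025) has

$$
A^{\rm U}=\begin{bmatrix}1-k_{\rm U}&-k_{\rm U}\\-k_{\rm U}&1-k_{\rm U}\end{bmatrix},\qquad k_{\rm U}>0,
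$$

and common parameters $\varepsilon$, $\beta=\varepsilon b$, $\alpha=\varepsilon a$. It is typical whenever $a$ is transcendental over $\mathbb Q(k_{\rm U},\varepsilon,b)$. Its nonconstant periodic solutions with $u_1\not\equiv u_2$ are then nondegenerate. Indeed, $u_1\equiv-u_2$ forces $a=0$, and one constant voltage forces the other to be constant. For these rhythms, the two inhibitory neurons of the EI network form the unique smallest internal model.

### 4.2 Reliability of the Copy

For a class of exosystems that includes all half-center oscillators, the copy is also sufficient.

**Theorem 4.** *Suppose that $A^{\rm U}_{i,i+1}\neq0$ for $i<n$ and $A^{\rm U}_{il}=0$ for $l>i+1$. Let the controller be a copy of $\mathrm U$, with $\eta=\kappa v_1+\ell_0(y-V)$. There are gains $\ell_0,\dots,\ell_n$ such that, from every initial condition, $y-V$ and the difference between the controller and exosystem states tend to zero exponentially.*

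*For $\kappa=1$, consider any finite cascade of these closed loops, each driven by the output $\eta$ of its predecessor. Then $\eta-u\to0$ at every stage.*

Theorem 4 is proved in Appendix F by a recursive observer construction of a standard kind (compare Andrieu et al. 2008). It needs no typicality assumption. It does feed the error to every neuron, so it does not establish convergence for the particular gains simulated by Bin et al. (2025).

### 4.3 Propagation with Conduction Delays

Suppose now that the relay $\mathrm I$ of Section 3 receives $u(t-\tau)$ and must output $u(t)$.

**Corollary 2.** *Let $\mathrm U$ be typical and follow a nondegenerate $T$-periodic solution. For all but finitely many $\tau$ modulo $T$, the following holds for every network $\mathrm I$ driven by $u(t-\tau)$. If one solution has $\eta(t)=u(t)$, then for every $\delta$ there is a solution, under the same input, with $\eta(t)=u(t+\delta)$. Its initial state tends to that of the first solution as $\delta\to0$.*

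Corollary 2 is proved in Appendix E. A regime that compensates the delay exactly is thus never reliable in the sense of Bin et al. (2025), since arbitrarily close trials retain a phase offset forever.

## 5 Discussion

For affinely coupled FHN networks, the internal model principle constrains anatomy. Under (H1) or (H2), exact reproduction of one signal forces the presence of the hidden neurons that generated it, together with their net connections. The literal copy in the EI network is therefore unavoidable, and adding neurons cannot remove the need for calibration.

The results concern exact regulation. They do not exclude small errors, small lags, or the suppression of spikes alone, and so they support the move to event regulation proposed by Sepulchre et al. (2025). Synaptic dynamics and delays inside a stage are not covered. It also remains open whether typicality can be dropped for bounded solutions. Exosystems with all parameters rational are covered by (H2) but not by (H1).

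## Appendix A. Expansions at Infinity

Write $D=d/dt$. This derivation extends uniquely to the algebraic closure of the field generated by a solution.

Let $F$ be an algebraically closed extension of $\Bbbk$ with transcendence basis $z_1,\dots,z_d$. Let $\Xi$ be the algebraic closure of $\Bbbk(\zeta_1,\dots,\zeta_d)$, where the $\zeta_a$ are indeterminates. Let $\Gamma$ be $\mathbb Q$, or $\mathbb Q^r$ with the lexicographic order.

A *Hahn series* is a formal sum $f=\sum_{q\in\Gamma}[f]_q\rho^q$, with $[f]_q\in\Xi$, such that every nonempty subset of its support has a largest element. The largest exponent is $\deg f$, with $\deg 0=-\infty$. These series form an algebraically closed field (MacLane 1939).

An *expansion in the basis $z$ with weights $m_a\in\Gamma$* is a $\Bbbk$-embedding of $F$ into this field with $z_a\mapsto\zeta_a\rho^{m_a}$. We identify $F$ with its image. Then

$$
Df=\sum_a\frac{Dz_a}{z_a}\,\zeta_a\partial_{\zeta_a}f, \tag{6}
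$$

where $\partial_{\zeta_a}$ acts on coefficients. Indeed, both sides are derivations that agree on $\Bbbk(z)$. Formula (6) extends $D$ to all series and gives

$$
\deg Df\le\deg f+\|D\|,\qquad \|D\|:=\max_a\deg(Dz_a/z_a).
$$

The voltage equation therefore implies

$$
3\deg v_j\le\max\Big\{\deg v_j+\|D\|,\ \deg w_j,\ \max_{l:\,A_{jl}\neq0}\deg v_l\Big\}. \tag{7}
$$

Valuations are written with the sign convention of degrees. A valuation is *monomial in $z$* if it is trivial on $\Bbbk$ and the degree of each polynomial in $z$ is the largest degree of its monomials. Two standard facts are used.

*Conjugation.* Any two extensions to $F$ of a valuation on $\Bbbk(z)$ differ by an automorphism of $F$ over $\Bbbk(z)$ (Engler and Prestel 2005). In particular, a valuation on $F$ that is monomial in $z$, with weights in $\Gamma$, is the degree of an expansion.

*Projective Noether normalization.* If $F$ is algebraic over $\Bbbk(y_1,\dots,y_p)$, there is a transcendence basis $z$ consisting of $\Bbbk$-linear forms in $y$ with the following property. Each $y_j$ is a root of some $X^r+\sum_{a=1}^rP_a(z)X^{r-a}$, where $P_a$ is a polynomial of total degree at most $a$.

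**Lemma 1.** *If $F$ is algebraic over $\Bbbk(y_1,\dots,y_p)$, there are a transcendence basis $y_B$ and an expansion in it, with all weights equal to $3$, such that $\deg y_j\le3$ for every $j$.*

*Proof.* Expand in a Noether basis with weights 3. The monic equations give $\deg y_j\le3$. The $\zeta_a$ are linear forms in the coefficients $[y_j]_3$, so $d$ of these coefficients are algebraically independent. The degree is monomial in the corresponding $y_j$, and conjugation concludes the proof. ∎

## Appendix B. Proof of Theorem 1

At infinity, the neurons decouple to leading order. The following lemma describes the decoupled system.

**Lemma 2.** *Let $\Omega$ be an algebraically closed field of characteristic zero, and let $\omega_i\in\Omega\setminus\{0\}$ for $i$ in a finite set $J$. On the algebraic closure $\Xi$ of the rational function field $\Omega(x_J)$, define*

$$
p_i=\tfrac13x_i^3+\omega_i,\qquad \Delta_i=-p_i\,\partial_{x_i},\qquad \Delta=\sum_{i\in J}\Delta_i .
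$$

*Let $\lambda\in\Omega$ be transcendental over $\mathbb Q(\omega_J)$. An element $y\in\Xi$ belongs to $\Omega$ if it satisfies either*

*(i) $\Delta y=-y^3/3-\lambda$, or*

*(ii) $\Delta y+\lambda y=b_0+\sum_ib_ix_i$, with $b_0,b_i\in\Omega$.*

*Proof.* Choose a root $x_i^*$ of $p_i$, and put $\mu_i=(x_i^*)^2\neq0$. The equation $\mu_i\xi_iX_i'=p_i(X_i)$ has a formal solution $X_i=x_i^*+\xi_i+O(\xi_i^2)$. Indeed, for $r\ge2$ it determines $(r-1)\mu_i$ times the $r$th coefficient from the earlier ones.

The substitution $x_i\mapsto X_i$ extends to an embedding of $\Xi$ into the Hahn series over $\Omega$ in the monomials $\xi^m$, $m\in\mathbb Q^J$, ordered lexicographically with each $\xi_i$ small. Under this embedding, $\Delta$ acts by

$$
\Delta\xi^m=-(m\cdot\mu)\xi^m .
$$

Each $m\cdot\mu$ is algebraic over $\mathbb Q(\omega_J)$.

In case (i), $y$ has no term larger than a constant, since otherwise $y^3$ would dominate. Its constant term $y_0$ satisfies $y_0^3=-3\lambda$. If $y-y_0$ had a leading term $c\,\xi^m$, comparing coefficients would give $m\cdot\mu=y_0^2$. This contradicts the transcendence of $\lambda$, so $y=y_0$.

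In case (ii), the same diagonal form shows that $\Delta+\lambda$ is injective. Automorphisms of $\Xi$ over $\Omega(x_J)$ commute with $\Delta$ and therefore fix $y$, so $y$ is rational.

The $\Delta_i$ commute with one another. Hence $f=\Delta_iy$ satisfies $(\Delta+\lambda)f=-b_ip_i$, and injectivity gives $\Delta_lf=0$ for $l\ne i$. Thus $f\in\Omega(x_i)$ and

$$
-p_if'+\lambda f=-b_ip_i .
$$

A pole of order $r$ at a point $x^*$ would require $p_i(x^*)=0$ and $r(x^*)^2+\lambda=0$, which is impossible. So $f$ is a polynomial, and comparing degrees shows that it is affine. The cubic terms give $f'=b_i$, and then $\lambda f=0$. Therefore $\Delta_iy=0$ for every $i$, and $y\in\Omega$. ∎

Let $F$ be the algebraic closure of $\Bbbk(v,w)$, and let $K\subseteq F$ be that of $\Bbbk(w)$.

**Step 1: coordinates.** Lemma 1 gives a basis $w_B$ of $K$ and an expansion with $w_i=\omega_i\rho^3$ for $i\in B$ and $\deg w_j\le3$ for all $j$. Its coefficients lie in the algebraic closure $\Omega$ of $\Bbbk(\omega_B)$.

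We have $\deg(\partial w_j/\partial w_i)\le0$. The chain rule $Dw_j=\sum_{i\in B}(\partial w_j/\partial w_i)Dw_i$ and the recovery equations give

$$
v_j=c_{j0}+\sum_{i\in B}c_{ji}v_i,\qquad c_{j0},c_{ji}\in K,\qquad \deg c_{ji}\le0\quad(i\in B). \tag{8}
$$

We can thus choose $J\subseteq B$ such that $v_J$ is a transcendence basis of $F$ over $K$. This set will turn out to represent the clusters. Extend the expansion to $F$ by $v_i=x_i\rho$ for $i\in J$.

Let $m=\max_j\deg v_j$. Equations (1) give $\|D\|\le\max\{2,m-1\}$, and (7) then gives $m\le1$. By (6),

$$
D=\rho^2\Delta+D_0, \tag{9}
$$

where $\Delta$ is as in Lemma 2 and $D_0$ does not raise degrees.

**Step 2: $v_j\in K$ for $j\in B\setminus J$.** For such $j$, the element $\omega_j$ is transcendental over $\mathbb Q(\omega_J)$. The coefficient of $\rho^3$ in the voltage equation shows that $[v_j]_1$ satisfies Lemma 2(i) with $\lambda=\omega_j$. Hence $[v_j]_1\in\Omega$ and $[v_j]_1^3=-3\omega_j$.

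Suppose that some $v_j$ with $j\in B\setminus J$ has a coefficient outside $\Omega$. Let $q<1$ be the largest exponent at which this happens, over all such $j$. For each $j\in B\setminus J$, write $v_j=\phi_j+\delta_j$, where $\phi_j$ collects the terms with exponent greater than $q$.

Let $\mathcal L$ be the set of series whose coefficients are affine functions of $x_J$ over $\Omega$. By (8), every voltage of the network lies in $\mathcal L$ up to terms of degree at most $q$. The same holds for

$$
D\phi_j=\sum_{i\in B}(\varepsilon_iv_i-\beta_iw_i+\alpha_i)\,\rho^{-3}\partial_{\omega_i}\phi_j .
$$

Moreover, $\phi_j^3$ and $w_j$ belong to $\mathcal L$, while $\phi_j\delta_j^2$ and $\delta_j^3$ have degree less than $q+2$. By (9), the coefficient of $\rho^{q+2}$ in the $j$th voltage equation shows that

$$
\Delta[v_j]_q+[v_j]_1^2\,[v_j]_q
$$

is affine in $x_J$ over $\Omega$. Lemma 2(ii) gives $[v_j]_q\in\Omega$ for every $j\in B\setminus J$, contrary to the choice of $q$.

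All coefficients therefore lie in $\Omega$. So $\partial v_j/\partial v_i=0$ for $i\in J$, which means $v_j\in K$.

**Step 3: clusters.** By (8) and Step 2, any voltage can be written as $v_j=c_0+\sum_{i\in J}c_iv_i$ with coefficients in $K$. Also, $D$ maps $K$ into $K+\sum_{i\in J}Kv_i$. The $j$th voltage equation is thus an identity in the polynomial ring $K[v_J]$. Its cubic part reads

$$
\sum_{i\in J}c_iv_i^3=\Big(\sum_{i\in J}c_iv_i\Big)^3 .
$$

At most one $c_i$ with $i\in J$ is therefore nonzero, and it equals $\pm1$. If there is one, the quadratic part of the identity gives $c_0=0$. Hence either $v_j\in K$ or $v_j=\pm v_i$ with $i\in J$. So $J$ represents the clusters, and $B\setminus J\subseteq S$.

**Step 4: claims (a) and (b).** For $f\in K$ and $i\in J$, the coefficient of $v_i$ in $Df$ is $\varepsilon_i\,\partial f/\partial w_i$. For $j\in S$, taking $f=w_j$ and $f=v_j$ gives

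$$
\partial w_j/\partial w_i=0,\qquad \varepsilon_i\,\partial v_j/\partial w_i=\tilde A_{ji}.
$$

The left side of the second identity has degree at most $-2$, and the right side lies in $\Bbbk$. Both must vanish. Consequently, $F_S$ is algebraic over $\Bbbk(w_{B\setminus J})$. This proves (b). It also proves (a) for this $J$, because $(w_B,v_J)$ is a transcendence basis.

**Step 5: claim (c).** For $j\in C_i$, subtracting the voltage equations gives

$$
g_j=\sum_m(A_{jm}-s_jA_{im})v_m .
$$

Since $g_j\in K$, the coefficients of $v_J$ vanish. This gives the weight identities and the first formula in (2). By (b), $F_S$ is stable under $D$, so it contains

$$
Dg_j=s_j(\varepsilon_j-\varepsilon_i)v_i-s_j(\beta_j-\beta_i)w_i-\beta_jg_j+\alpha_j-s_j\alpha_i .
$$

The rest of (c) follows from (a). Because $g_j\in F_S$, claims (a)–(c) hold for any other choice of representatives.

**Step 6: claim (d).** Distinct neurons of $U$ do not share a cluster. By (b), the neurons of $U\cap S$ therefore receive no connection from $U\setminus S$. Suppose that $U\cap S\neq\emptyset$. After replacing the network by $S$ and $U$ by $U\cap S$, we may assume that $F=K$ and $U\neq\emptyset$.

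Apply Lemma 1 over the algebraic closure of $\Bbbk(w_U)$. It gives a set $B$ such that $z=(w_U,w_B)$ is a basis over $\Bbbk$. It also gives a valuation $d_1$ that is monomial in $z$, with weights $0$ on $w_U$ and $3$ on $w_B$, and satisfies $d_1(w_j)\le3$ for all $j$.

In $\Gamma=\mathbb Q^2$, put $e=(0,1)$ and $E=(1,0)$. Expand in $z$ with weights $3e$ on $w_U$ and $3E$ on $w_B$. By conjugation, we can arrange that the first component of the degree is $d_1$. Then $\deg w_j<4E$ for all $j$.

With $m=\max_j\deg v_j$ and $m'=\max_{j\in U}\deg v_j$, the recovery equations give

$$
\|D\|\le\max\{0,\ m'-3e,\ m-3E\}.
$$

Inequality (7) first gives $3m<4E$. Applied within $U$, it then gives $m'\le e$. Hence $\|D\|\le0$.

For $i\in U$, the voltage equation now gives $[v_i]_e^3=-3[w_i]_{3e}$. The coefficients $[v_i]_e$ are therefore algebraically independent. So the divergence of the subsystem $U$,

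$$
\operatorname{div}=\sum_{i\in U}(A_{ii}-\beta_i-v_i^2),
$$

has degree $2e>0$.

On the other hand, consider the form $\varpi=\bigwedge_{i\in U}dv_i\wedge dw_i$ of Kähler differentials of $F$ over $\Bbbk$. It is nonzero by algebraic independence. Since $U$ is autonomous, its Lie derivative is $L_D\varpi=\operatorname{div}\cdot\varpi$.

Define the degree of a form as the largest degree of its coefficients in the basis generated by the $dz_a/z_a$. The form $L_D(dz_a/z_a)=d(Dz_a/z_a)$ has degree at most $\|D\|\le0$. Thus $L_D$ does not raise the degree of any form, and $\deg\operatorname{div}\le0$. This contradiction proves (d). ∎

## Appendix C. Proof of Theorem 2

**Lemma 3.** *Let $\Bbbk\subseteq\mathbb C$ be algebraically closed and contain $A,\varepsilon,\beta$. Let $\theta$ be transcendental over $\Bbbk$, with $D\theta=\lambda\theta$, $\lambda\in\Bbbk$ and $\operatorname{Re}\lambda=0$. Suppose that $\alpha_j=\alpha_j^0+\sigma_j\theta$ with $\alpha_j^0,\sigma_j\in\Bbbk$, and that all voltages lie in the algebraic closure $F$ of $\Bbbk(w,\theta)$. Then $F$ has an expansion with*

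$$
\deg\theta=3,\qquad\deg w_j\le3,\qquad\deg v_j\le1,\qquad\|D\|\le0 .
$$

*The coefficients $\omega_j=[w_j]_3$ and $\vartheta=[\theta]_3$ generate a field with the same transcendence degree over $\Bbbk$ as $F$. A $\Bbbk$-derivation $\bar D$ of the coefficient field satisfies $\bar D\omega_j=-\beta_j\omega_j+\sigma_j\vartheta$ and $\bar D\vartheta=\lambda\vartheta$.*

*Proof.* Take a Noether basis $z$ for $(w,\theta)$, with weights 3. The minimal polynomial $X^r+\sum_aP_a(z)X^{r-a}$ of $\theta$ has polynomial coefficients, which are not all constant. Its largest root in the Hahn field has degree $q=\max_a(\deg P_a)/a\in(0,3]$. Choose the expansion so that $\theta$ is sent to this root.

With $m=\max_j\deg v_j$, we have $\|D\|\le\max\{0,m-3\}$. So (7) gives $m\le1$ and $\|D\|\le0$. The derivation $\bar D=\sum_a[Dz_a]_3\,\partial_{\zeta_a}$ satisfies $[Df]_p=\bar D[f]_p$ whenever $\deg f\le p$. Since the $\zeta_a$ are linear forms in $\omega$ and $[\theta]_3$, it remains only to show that $q=3$.

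Suppose that $q<3$. Then the $\zeta_a$ are linear forms in $\omega$, and $\bar D\omega_j=-\beta_j\omega_j$. The coefficient of $\rho^{rq}$ in the minimal equation gives

$$
[\theta]_q^r=-\sum_{a=1}^r[P_a]_{aq}\,[\theta]_q^{r-a},
$$

where each $[P_a]_{aq}$ is a polynomial in $\omega$ without constant term. The left side is a nonzero eigenvector of $\bar D$ with eigenvalue $r\lambda$. Since $\beta_j>0$, the right side is a sum of eigenvectors whose eigenvalues have negative real part. This is impossible. ∎

**Lemma 4.** *Over an algebraically closed field of characteristic zero, the equation $c\,dy/d\omega=-y^3/3-\omega$, with $c\ne0$, has no algebraic solution.*

*Proof.* Suppose that $y$ is one. On the smooth projective curve it defines, consider the differential

$$
y^2\,d\omega=-3c\,\frac{dy}{y}-3\,\frac{\omega\,d\omega}{y}.
$$

Over finite $\omega$, it is regular except at the poles of $y$. At a pole of order $r$, its residue is $3cr$.

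At a place over $\omega=\infty$, we have $y'=O(y/\omega)$. Hence $y\sim y_0$, where $y_0^3=-3\omega$, and $y'\sim-y_0^{-2}$. Substituting into $y^3=y_0^3-3cy'$ gives

$$
y^2=y_0^2-\frac{2c}{3\omega}+o(\omega^{-1}).
$$

Since $y_0^2\,d\omega$ is exact, the residue is $2c/3$ times the ramification index.

There is at least one place at infinity, so the residues add up to a positive rational multiple of $c$. This contradicts the residue theorem. ∎

We now prove Theorem 2. By Theorem 1(b), we may assume that all neurons are slaved. Suppose that one is nonconstant, so that some $w_j$ is nonconstant.

Let $\Bbbk_0$ be the field generated by $A,\varepsilon,\beta,\alpha^0,\sigma$. Complete $\theta$ to a transcendence basis of $\mathbb C$ over $\Bbbk_0$. Let $\Bbbk$ be the algebraic closure of the field generated by $\Bbbk_0$ and the other basis elements. The algebraic closure $F$ of $\mathbb C(w)$ is then also that of $\Bbbk(w,\theta)$. It has transcendence degree $d\ge2$ over $\Bbbk$.

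**Step 1: a point where one recovery variable is small.** Apply Lemma 3 with $\lambda=0$. The elements $\xi_j=\omega_j/\vartheta-\sigma_j/\beta_j$ satisfy $\bar D\xi_j=-\beta_j\xi_j$. The eigenvalues of $-\bar D$ thus grade the domain $\Bbbk[\xi]$ by nonnegative reals, with $\Bbbk$ in degree zero. All its units therefore lie in $\Bbbk$. Since $d\ge2$, some $\omega_i/\vartheta$ is outside $\Bbbk$, and so it is not a unit.

Let $R=\Bbbk[1/\theta,w_1/\theta,\dots,w_N/\theta]$. The homomorphism $f\mapsto[f]_0$ from $R$ to $\Bbbk[\xi]$ shows that the ideal $(1/\theta,w_i/\theta)$ is proper. Let $\mathfrak p$ be a minimal prime over it. By Krull's theorem, its height $h$ is 1 or 2. Choose a set $Z$ of $d-h$ indices such that the $w_j/\theta$, $j\in Z$, are algebraically independent modulo $\mathfrak p$.

**Step 2: $h=1$ is impossible.** Take a valuation ring of $F$ dominating $R_{\mathfrak p}$. Its valuation is monomial in the basis $(\theta,w_Z)$, with equal positive weights that we normalize to 5. It satisfies $\deg w_j\le5$ for all $j$, and $\deg w_i<5$.

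With $m=\max_j\deg v_j$, we have $\|D\|\le\max\{0,m-5\}$. So (7) gives $m\le5/3$ and $\|D\|\le0$. But $Dw_i$ has degree 5, because $\sigma_i\ne0$. This contradicts $\deg Dw_i\le\deg w_i$.

**Step 3: $h=2$ is impossible.** In this case $\theta^{-2}$ and $(w_i/\theta)^5$ form a system of parameters of $R_{\mathfrak p}$. Such a system is analytically independent: a homogeneous polynomial over $R_{\mathfrak p}$ that vanishes on it has all its coefficients in the maximal ideal (Matsumura 1986, §14).

Put $\psi=w_i^5/\theta^3$, the ratio of the two parameters. It follows that $\mathfrak pR_{\mathfrak p}[\psi]$ is prime, and that $\psi$ is transcendental modulo it over the residue field of $R_{\mathfrak p}$. Take a valuation ring of $F$ dominating the localization at this prime.

The residues of $\psi$ and $w_Z/\theta$ are algebraically independent over $\Bbbk$. Every Laurent monomial of degree zero in $(\theta,w_i,w_Z)$ is a Laurent monomial in $\psi$ and $w_Z/\theta$. Hence the valuation is monomial in $(\theta,w_i,w_Z)$. By conjugation, there is a new expansion with

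$$
\theta=\vartheta\rho^5,\qquad w_i=\omega\rho^3,\qquad w_j=\omega_j\rho^5\quad(j\in Z),
$$

and $\deg w_j\le5$ for all $j$.

Now $\|D\|\le\max\{2,m-3\}$. Inequality (7) gives first $m\le5/3$ and then $\deg v_i\le1$. By (6), $D$ equals $\sigma_i\vartheta\rho^2\partial_\omega$ plus an operator that does not raise degrees. The coefficient of $\rho^3$ in the $i$th voltage equation shows that $y=[v_i]_1$ satisfies

$$
\sigma_i\vartheta\,\partial_\omega y=-y^3/3-\omega .
$$

This contradicts Lemma 4 over the algebraic closure of $\Bbbk(\vartheta,\omega_Z)$.

Slaved neurons are therefore constant. The second assertion of Theorem 2 follows from Theorem 1(a). ∎

## Appendix D. Proof of Proposition 1

Suppose that $g$ is a trigonometric polynomial, possibly constant. Let $\Bbbk$ be the algebraic closure of the field generated by the parameters, the $h_j$ and the frequencies.

By Theorem 1, $g=g_S+\sum_{i\in J}\tilde h_iv_i$, where $g_S$ is a linear form in $v_S$. As a polynomial in $v_J$ over $F_S[w_J]$, the derivative $D^rg$ has degree at most $2r+1$. Its part of degree $2r+1$ is a nonzero constant times $\sum_i\tilde h_iv_i^{2r+1}$. Since $g$ satisfies a linear differential equation over $\Bbbk$, all $\tilde h_i$ vanish, and $g=g_S$.

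If $g$ is nonconstant, let $\theta$ be one of its nonconstant Fourier terms. If $g$ is a constant outside $\Bbbk$, let $\theta=g$. In both cases, $\theta$ is transcendental over $\Bbbk$, satisfies $D\theta=\lambda\theta$ with $\operatorname{Re}\lambda=0$, and equals $P(D)g$ for a polynomial $P$ over $\Bbbk$. Lemma 3, applied to the network $S$ with $\sigma=0$, gives the contradiction

$$
3=\deg\theta\le\deg g_S\le1 .
$$

So $g$ is a constant, and it is algebraic over the field generated by the parameters and the $h_j$.

The complex states from which $g$ stays constant are the common zeros of its Lie derivatives, so they form an algebraic set. By Chevalley's theorem, the image of this set under $g$ is finite or cofinite in $\mathbb C$. The image is countable, so it is finite. ∎

## Appendix E. Proofs of Theorem 3 and Its Corollaries

**Theorem 3.** Regard $\mathrm U$ and $\mathrm I$ as a single FHN network. Under (H1), take $\Bbbk=\mathbb C$. Under (H2), take the algebraic closure of the coefficient field. The $2n$ variables of $\mathrm U$ are algebraically independent over $\Bbbk$, by Theorem 2 in the first case and by evaluation at the initial time in the second.

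By Theorem 1(d), the neurons of $\mathrm U$ are free. They lie in distinct clusters, so we take them as representatives. Let $M_i$ consist of the neurons of $\mathrm I$ in the cluster of $u_i$. Then (3) is Theorem 1(c).

By Theorem 1(a), we may compare the coefficients of $u_1$ in $\eta=u_1$. This gives $\sum_{j\in M_1}h_js_j=1$, so $M_1\ne\emptyset$. If $M_i\ne\emptyset$, $l\neq1$ and $A^{\rm U}_{il}\ne0$, then (3) gives $M_l\ne\emptyset$. Every neuron of $\mathrm U$ has a path to neuron 1, so all the $M_l$ are nonempty.

By Theorem 1(c), the remaining clusters have zero net weight on each $j\in M_i$. The input $g_j$ in Theorem 3 is therefore the function in (2). A solution of the differential equation in (2) that is bounded on $\mathbb R$ is constant, which gives (4). ∎

**Corollary 1.** In a homeostatic regime, $w_0$ is a bounded solution on $\mathbb R$ of $\dot w_0=\varepsilon_0V-\beta_0w_0+\alpha_0$. It therefore equals its rest value. Equation (5) gives $\eta=\kappa u$, and the controller runs autonomously.

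Claim (a) is Theorem 3 applied to $\eta/\kappa$. When $N=n$, each $M_i$ is a singleton and $g_j=0$.

For (b), there are finitely many choices of $n\le N$, of the sets $M_i$ and of the signs. Each choice determines $\kappa,A^{\rm U},\varepsilon^{\rm U},\beta^{\rm U}$. By (4) and Proposition 1, it leaves finitely many values for $\alpha^{\rm U}$.

Claim (c) is the first assertion of Proposition 1. ∎

**Corollary 2.** Exclude the delays for which $u_i(\cdot-\tau)=\pm u_l$ for some $i,l$. There are finitely many modulo $T$, since the voltages are nonconstant and periodic.

Let $\mathrm U'$ be a second copy of $\mathrm U$ that follows the delayed solution and drives $\mathrm I$. The disjoint union of $\mathrm U$ and $\mathrm U'$ is typical, and its solution is nondegenerate. By Theorems 2 and 1(d), its $2n$ neurons can be taken as cluster representatives in the network formed by $\mathrm U$, $\mathrm U'$ and $\mathrm I$.

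Keep the slaved trajectories fixed, and consider the equations of the representatives,

$$
\dot v_i=-\tfrac13v_i^3-w_i+\sum_{l\in J}\tilde A_{il}v_l+\sum_{m\in S}A_{im}v_m(t),\qquad
\dot w_i=\varepsilon_iv_i-\beta_iw_i+\alpha_i .
$$

By Theorem 1(b) and (c), every solution of these equations gives a solution of the whole network through $v_j=s_jv_i$ and $w_j=s_jw_i+g_j(t)$. By Theorem 1(a), $\eta-u_1$ is the zero polynomial in $v_J$ over $F_S$. So $\eta=u_1$ along all these solutions.

Now advance the initial state of $\mathrm U$ by time $\delta$ along its orbit, and leave the initial states of the other representatives unchanged. The input from $\mathrm U'$ is unchanged, while the readout becomes $u(t+\delta)$. The initial state of $\mathrm I$ depends continuously on $\delta$. ∎

## Appendix F. Proof of Theorem 4

Let $(e_0,f_0)$ be the deviation of (5) from rest. For $i\ge1$, let $(e_i,f_i)$ be the state of exosystem neuron $i$ minus that of its copy. Rename $k_{\rm E}\ell_0$ as $\ell_0$. Then, for $i=0,\dots,n$,

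$$
\dot e_i=-\varphi_i(e_i)-f_i+\sum_{j=0}^na_{ij}e_j-\ell_ie_0,\qquad \dot f_i=\varepsilon_ie_i-\beta_if_i, \tag{10}
$$

where $a_{01}=k_{\rm E}\kappa$, all $a_{i,i+1}$ are nonzero, and $a_{ij}=0$ for $j>i+1$. Here

$$
\varphi_i(e)=\tfrac13\big((r_i+e)^3-r_i^3\big),\qquad r_0=V,\qquad r_i=-u_i(t)\quad(i\geq1),
$$

so that $e\,\varphi_i(e)\ge e^4/12$. After a finite time, $|r_i|\le R$, where $R$ does not depend on the gains or on the initial condition.

Let $\Sigma_m$ be the system (10) restricted to the indices $m,\dots,n$, with injection $-\ell_i^me_m$ in place of $-\ell_ie_0$. We show by downward induction that there are gains $\ell^m$ and a positive definite quadratic form $W_m=P_m(e)+Q_m(f)$ such that, for some $c>0$,

$$
\dot W_m\le-c\,(|e|^2+|e|^4+|f|^2)\qquad\text{whenever all }|r_i|\le R. \tag{11}
$$

For $m=n$, take $W_n=e_n^2+f_n^2/\varepsilon_n$ and $\ell_n^n>a_{nn}$.

For the inductive step, set, for $i>m$,

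$$
p_i=\ell_i^{m+1}/a_{m,m+1},\qquad \chi_i=e_i-p_ie_m,\qquad \ell_i^m=p_iL,
$$

and let $\ell_m^m=L$, with $L$ to be chosen. Write $\hat f=(f_i)_{i>m}$.

The gain $L$ cancels in $\dot\chi$, and $(\chi,\hat f)$ obeys $\Sigma_{m+1}$ with perturbations. These are bounded by

$$
C\big(|e_m|+|f_m|+|e_m|^3+|\chi|^2|e_m|\big)
$$

in the $\chi$-equations and by $C|e_m|$ in the $\hat f$-equations. Young's inequality gives

$$
\frac d{dt}W_{m+1}(\chi,\hat f)\le-\frac c2\big(|\chi|^2+|\chi|^4+|\hat f|^2\big)+C'\big(e_m^2+e_m^4+f_m^2\big).
$$

Moreover, $H=\frac12(e_m^2+f_m^2/\varepsilon_m)$ satisfies

$$
\dot H\le-\frac{e_m^4}{12}-\frac{\beta_m}{\varepsilon_m}f_m^2-(L-C'')e_m^2+a_{m,m+1}e_m\chi_{m+1}.
$$

The constants $C,C',C''$ do not depend on $L$. Put $W_m=W_{m+1}(\chi,\hat f)+MH$. Choose $M$ large enough to absorb the terms in $e_m^4$ and $f_m^2$. Then choose $L$ large enough to absorb the terms in $e_m^2$ and $e_m\chi_{m+1}$. This proves (11), and the case $m=0$ gives exponential convergence.

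In a cascade, the input of a stage is $u+d(t)$, where $d(t)\to0$ by induction on the stage. The signal $d$ enters (10) additively, so (11) gives $\dot W_0\le-c'W_0+Cd^2$ for some $c'>0$. Hence the errors of that stage, and $\eta-u$, tend to zero. ∎

## References

Aguiar M, Dias A (2021) Synchrony and antisynchrony in weighted networks. *SIAM J Appl Dyn Syst* 20.

Albertini F, Sontag ED (1993) For neural networks, function determines form. *Neural Networks* 6.

Andrieu V, Praly L, Astolfi A (2008) Homogeneous approximation, recursive observer design, and output feedback. *SIAM J Control Optim* 47.

Bin M, Huang J, Isidori A, Marconi L, Mischiati M, Sontag ED (2022) Internal models in control, bioengineering, and neuroscience. *Annu Rev Control Robot Auton Syst* 5.

Bin M, Astolfi D, Marconi L (2023) About robustness of control systems embedding an internal model. *IEEE Trans Autom Control* 68.

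Bin M, Cecconi A, Marconi L (2025) A state-space characterization of reliability in FitzHugh-Nagumo neurons and networks via contraction analysis. arXiv:2511.02554.

Byrnes CI, Isidori A (2003) Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation. *IEEE Trans Autom Control* 48.

Cecconi A et al. (2025) Event disturbance rejection: a case study. arXiv:2505.11133.

Demina MV (2018) From Puiseux series to invariant algebraic curves: the FitzHugh-Nagumo model. arXiv:1804.02542.

Engler AJ, Prestel A (2005) *Valued Fields*. Springer.

Fefferman C (1994) Reconstructing a neural net from its output. *Rev Mat Iberoam* 10.

Francis BA, Wonham WM (1975) The internal model principle for linear multivariable regulators. *Appl Math Optim* 2.

Freitag J, Jaoui R, Marker D, Nagloo J (2022) On the equations of Poizat and Liénard. arXiv:2201.03838.

Jaoui R (2023) On the density of strongly minimal algebraic vector fields. arXiv:2301.06362.

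MacLane S (1939) The universality of formal power series fields. *Bull Amer Math Soc* 45.

Matsumura H (1986) *Commutative Ring Theory*. Cambridge University Press.

Rosenlicht M (1974) The nonminimality of the differential closure. *Pacific J Math* 52.

Sepulchre R, Cecconi A, Bin M, Marconi L (2025) Regulation without calibration. arXiv:2505.09515.

Sontag ED (2003) Adaptation and regulation with signal detection implies internal model. *Syst Control Lett* 50.

Stewart I, Golubitsky M, Pivato M (2003) Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM J Appl Dyn Syst* 2.
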